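\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\mathrm{d}}
\def\mR{{\mathbb R}}
\def\mP{{\mathbb P}}
\def\mE{{\mathbb E}}
\def\mU{{\mathbb U}}
\def\cI{{\mathcal I}}
\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\sF{{\mathscr F}}
\def\sL{{\mathsf L}}
\def\sm{{\mathsf m}}
\def\fg{{\mathfrak g}}
\def\fz{{\mathfrak z}}
\def\e{\varepsilon}
\def\geq{\geqslant}
\def\leq{\leqslant}
\allowdisplaybreaks

\begin{document}

\title[The local dimension of nonlinear filters]{The local dimension of nonlinear filters with correlated noises and hidden jumps of finite activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

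\thanks{{\it AMS Subject Classification (2020):} 60G35; 60G57; 60H10; 28A80}
\thanks{{\it Keywords:} Nonlinear filtering; correlated noises; hidden jumps; local dimension; Lie brackets}

\begin{abstract}
We determine the dimension, at a fixed time, of the filter of a jump diffusion which shares a Brownian noise with its observation. The coefficients are smooth and time independent, the jumps have finite activity, and the initial law and the L\'evy measure are mixtures of densities on submanifolds. The unobserved Brownian noise, if present, generates a Lie ideal of constant rank. First, we prove that the posterior mass of the ball of radius $r$ around the true state is $r^{D+o(1)}$. The exponent $D$ is a random rational number, given by a linear program in the commutators of the jump maps with Lie brackets of the coefficients. Second, we show that a strict inequality in the same program produces a density. Finally, we give examples with the dimensions $3/2$, $1+1/q$ and $k+1-2^{-k}$.
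\end{abstract}

\maketitle

\section{Introduction}

The filter $\pi_t$ of a partially observed system is the conditional law of the hidden state $X_t$ given the observations up to time $t$. If the signal is independent of the observation noise and the observation is nondegenerate, $\pi_t$ is equivalent to the law of $X_t$. If the noises are correlated, the observations also move the state. The filter can then live on a set much thinner than any set which carries the law of $X_t$.

We study the type of system introduced by Qiao \cite{q}. On a filtered probability space $(\Omega,\sF,\{\sF_s\},\mP)$ with the usual conditions, the signal in $\mR^n$ solves
\begin{equation}\label{sig}
\dif X_s=b_1(X_s)\dif s+\sigma_0(X_s)\dif B_s+\sigma_1(X_s)\dif W_s+\int_{\mU}f_1(X_{s-},u)N_1(\dif s,\dif u).
\end{equation}
Here $B,W$ are independent Brownian motions of dimensions $m_0$ and $m\geq1$, $\mU$ is a Euclidean space, and $N_1$ is a Poisson random measure with intensity $\dif s\,\nu_1(\dif u)$. We observe
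\begin{equation}\label{obs}
Y_s=W_s+\int_0^sh(X_u)\dif u\quad\text{and}\quad N_\lambda,
\end{equation}
where $N_\lambda$ is a marked point process with compensator $\lambda(s,X_{s-},u)\dif s\,\nu_2(\dif u)$ and no jumps in common with $N_1$. This is the pair by which \cite[Section 2.2]{q} describes the observation filtration $\sF^Y_t$.

Qiao estimates the $L^2$ norm of the filter smoothed by the heat semigroup $S_\e$, in the manner of Kurtz and Xiong \cite{kx}, in order to propagate a square integrable initial density. Davie, Germ and Gy\"ongy \cite{dgg} and Germ and Gy\"ongy \cite{gg} propagate $L^p$ and Sobolev densities for more general systems. All these results start from a density. We ask what happens otherwise, for instance when the initial state is known: {\it at what rate does $S_\e\pi_t$ blow up, that is, what is the dimension of $\pi_t$?}

Theorem \ref{main} answers this question for smooth systems with finite jump activity, under the hypotheses of Subsection \ref{fram}. The answer need not be an integer. Moving a hidden jump in time changes the part of the observed Brownian path which acts before the jump, so the filter is a kind of multiparameter occupation measure. For example, let $W$ drive the first coordinate of a planar signal, let the coordinates be exchanged at Poisson times, and take $h(x)=\sin x_1$. Starting from the origin, the filter is the sum of an atom, a measure of exact dimension $3/2$ and an absolutely continuous measure (Example \ref{ex1}).

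The closest earlier results known to us are the following. Bismut and Michel \cite{bm} obtain a conditional density for diffusions when the Lie ideal generated by $\sigma_0$ has full rank. We allow any constant rank, including zero. Varying the jump times is a classical source of densities \cite{cp,ns}, but there the state is differentiable in these times, while here it is in general only H\"older continuous. With constant vector fields and linear jumps, our measures are occupation measures of additive Brownian motions with drift, and the dimension of their range follows from Khoshnevisan, Xiao and Zhong \cite{kxz}. The value $3/2$ for the Brownian graph is due to Taylor \cite{t}. The paths of a single hypoelliptic diffusion are studied in \cite{cl}. For one jump, our formula has the shape of the Lyapunov dimension in \cite{ly}. We have not found a dimension formula for the filters considered here, nor for general nonlinear compositions of several degenerate stochastic flows.

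Our method is to approximate $X_t$, as a function of the jump times, by a polynomial in the iterated integrals of $Y$. The passage to a free nilpotent group follows Rothschild and Stein \cite{rs}. The upper bound then comes from Yomdin's estimate for near-critical values \cite{y}, which lets us avoid any rank condition on the shared vector fields or on the jump maps. The lower bound is a second moment estimate. For densities we balance an approximation error against smoothness, as in \cite{dr}.

Section \ref{sec2} states the theorem. Section \ref{sec3} treats flows driven by the observation alone, and Section \ref{sec4} deduces the theorem. Examples and concluding remarks follow in Sections \ref{sec5} and \ref{sec6}. Three lemmas are proved in the appendix. The letter $C$ stands for constants which do not depend on the scale $r$; in almost sure estimates they may be random.

\section{The filtering problem and its dimension}\label{sec2}

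In this section we state the hypotheses, define the exponent and give the main result.

\subsection{The framework}\label{fram}

Let $U_1,\dots,U_{m_0}$ be the columns of $\sigma_0$ and $V_1,\dots,V_m$ those of $\sigma_1$. Set $g_u(x):=x+f_1(x,u)$ and
$$
V_0:=b_1-\sigma_1h-\frac12\sum_l(\nabla U_l)U_l-\frac12\sum_{l\geq1}(\nabla V_l)V_l,
$$
where $\nabla$ denotes the Jacobian matrix. Between its jumps the signal solves
\begin{equation}\label{strat}
\dif X=V_0(X)\dif s+\sum_{l\geq1}V_l(X)\circ\dif Y^l+\sum_lU_l(X)\circ\dif B^l.
\end{equation}
Let $\cI$ be the ideal generated by the $U_l$ in the Lie algebra generated by all the $U_l$ and $V_l$. Write $\cI(x)$ for the space of its values at $x$. We assume:

\begin{itemize}
\item[$(\mathbf H^1)$] $b_1,\sigma_0,\sigma_1,h$ are bounded together with all their derivatives, and $f_1$ is smooth on $\mR^n\times\mU$.
\item[$(\mathbf H^2)$] $\nu_1,\nu_2$ are finite, and $\lambda$ is Borel with $0<\iota\leq\lambda\leq1$ for a constant $\iota$.
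\item[$(\mathbf H^3)$] The law of $X_0$ and the measure $\nu_1$ are countable sums of measures, each absolutely continuous with respect to the volume of an embedded smooth submanifold. Points are allowed as submanifolds.
\item[$(\mathbf H^4)$] $\dim\cI(x)$ does not depend on $x$.
\end{itemize}

The summands in $(\mathbf H^3)$ can be taken mutually singular. Hence tangent spaces $T(X_0)$ and $T(u)$ are defined almost everywhere.

\begin{remark}
Hypothesis $(\mathbf H^4)$ holds when $\sigma_0=0$. Finite activity is also the setting of the uniqueness theorems in \cite{q}. There the Lipschitz bound $G_1$ and the Jacobian bound $G_3$ are both $\nu_1$-integrable and satisfy $G_3\geq(1+CG_1)^{-n}$, which forces $\nu_1$ to be finite. In (\ref{sig}) the compensator of $N_1$ is included in $b_1$.
\end{remark}

\subsection{The exponent}

Fix $t>0$. Let $\tau_1<\dots<\tau_k$ be the jump times of $N_1$ before $t$, with marks $u_1,\dots,u_k$. Put $\tau_0=0$ and $\tau_{k+1}=t$. For $0\leq j\leq k$, let $J_j$ be the Jacobian of $X_t$ with respect to $X_{\tau_j}$, with $Y,B,N_1$ held fixed. The directions in which the initial state, the marks and $B$ act form the space
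$$
E_0:=J_0T(X_0)+\sum_{j=1}^kJ_j\,\partial_uf_1(X_{\tau_j-},u_j)T(u_j)+\sum_{j=0}^kJ_j\cI(X_{\tau_j}).
$$

Fix a basis of the free Lie algebra on the letters $0,\dots,m$ which consists of the letters and of iterated brackets. For a basis element $\ell$, let $V_\ell$ be the corresponding bracket of $V_0,\dots,V_m$. Its weight $\|\ell\|$ is its number of letters, with the letter $0$ counted twice. Define
\begin{equation}\label{vec}
v_{j,\ell}:=J_j\big((\nabla g_{u_j})V_\ell-V_\ell\circ g_{u_j}\big)(X_{\tau_j-}),\qquad1\leq j\leq k.
\end{equation}

\begin{definition}
For $a\in[0,\infty)^k$, put $|a|=\sum_ja_j$ and
\begin{equation}\label{G}
G(a):=2|a|+\int_0^1\dim\big(E_0+\operatorname{span}\{v_{j,\ell}:a_j\|\ell\|\leq z\}\big)\dif z,\qquad D:=\min_aG(a).
\end{equation}
We call $G$ {\it supercritical} if $G(0)=n$ and $G(a)>n$ for all $a\neq0$.
\end{definition}

The formula counts a covering. Cutting the range of each $\tau_j$ into intervals of length $r^{2a_j}$ gives $r^{-2|a|}$ boxes. Within one box, $X_t$ varies by about $r^{a_j\|\ell\|}$ in the direction $v_{j,\ell}$.

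Write $v_i$ for the members of a finite spanning family of $E_0$ together with the $v_{j,\ell}$. Put $w_i(a)=0$ for the former and $w_i(a)=a_j\|\ell\|$ for $i=(j,\ell)$. An index set $I$ is {\it independent} if $(v_i)_{i\in I}$ is linearly independent; the empty set is allowed.

\begin{lemma}\label{lp}
We have
\begin{equation}\label{Gmax}
G(a)=2|a|+\max_{I\ \mathrm{independent}}\sum_{i\in I}(1-w_i(a)),
\end{equation}
and one finite set of indices suffices for all $a$. The minimum $D$ is attained in $[0,1]^k$ and is a rational number in $[0,n]$.
\end{lemma}

\begin{proof}
For each $j$, the spans of the $v_{j,\ell}$ of bounded weight stabilize, so finitely many indices suffice. For independent $I$, the integrand in (\ref{G}) is at least $\#\{i\in I:w_i(a)\leq z\}$. Equality holds when $I$ is chosen greedily, in increasing order of $w_i(a)$, among the indices with $w_i(a)\leq1$. This proves (\ref{Gmax}). Thus $G$ is a finite maximum of affine functions with integer coefficients. Moreover $G(0)\leq n$ and
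\begin{equation}\label{trunc}
G(a)=G(a\wedge1)+2\sum_j(a_j-1)_+.
\end{equation}
The remaining claims follow.
\end{proof}

\subsection{The main result}

A finite measure $\mu$ has {\it exact dimension} $d$ if $\log\mu(B(x,r))/\log r\to d$ as $r\downarrow0$, for $\mu$-almost every $x$. For an event $A$, write $\pi_t^A:=\mP(X_t\in\cdot\,,A\mid\sF_t^Y)$.

\begin{theorem}[The dimension of the filter]\label{main}
Assume $(\mathbf H^1)$--$(\mathbf H^4)$ and fix $t>0$. The following statements hold almost surely.

(i) For every rational $d$, the measure $\pi_t^{\{D=d\}}$ is zero or has exact dimension $d$. Moreover,
\begin{equation}\label{loc}
\lim_{r\downarrow0}\frac{\log\pi_t(B(X_t,r))}{\log r}=D.
\end{equation}

(ii) With respect to the Lebesgue measure, $\pi_t^{\{D<n\}}$ is singular and $\pi_t^{\{G\text{ supercritical}\}}$ is absolutely continuous.
\end{theorem}

Comparing the Gaussian kernel with balls, we see from (\ref{loc}) that
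$$
(S_\e\pi_t)(X_t)=\e^{(D-n)/2+o(1)}.
$$

\section{The dimension for flows driven by the observation}\label{sec3}

In this section we prove the two bounds when the hidden randomness is finite dimensional. Let $Y$ be a Brownian motion and $Y^0_s=s$. Let $V_0,\dots,V_m$ be any $C_b^\infty$ vector fields on $\mR^{n'}$, where $n'\geq n$, and let $\varphi_{s,s'}$ be the flow of $\sum_lV_l\circ\dif Y^l$. Let $\Pi$ be the projection onto the first $n$ coordinates.

A {\it scheme} consists of an open set $O\subset\mR^{n_0}$, with $n_0\geq0$, and smooth maps $x:O\to\mR^{n'}$ and $g_1,\dots,g_k:O\times\mR^{n'}\to\mR^{n'}$. For $p=(\theta,\tau)$ in $\cP:=O\times\{0<\tau_1<\dots<\tau_k<t\}$, set
$$
\Phi(p):=\Pi\circ\varphi_{\tau_k,t}\circ g_k(\theta,\cdot)\circ\dots\circ g_1(\theta,\cdot)\circ\varphi_{0,\tau_1}(x(\theta)).
$$
Put $v_i(p)=\partial_{\theta_i}\Phi(p)$ and $w_i=0$ for $i\leq n_0$. Define $v_{j,\ell}(p)$ as in (\ref{vec}), with $J_j$ the derivative of $\Phi$ with respect to the state just after $g_j$. These vectors are continuous in $p$. They define $G_p$ by (\ref{Gmax}), and $D(p):=\min G_p$.

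\subsection{Polynomial approximation}

Fix an even $N\geq2$ and work in the tensor algebra on $0,\dots,m$ modulo words of weight greater than $N$. Let $\fg$ be its Lie algebra, with coordinates $z^\ell$, $\|\ell\|\leq N$. For a tensor $y=\sum_\alpha y^\alpha\alpha$, where $\alpha$ runs over words, put $V(y)=\sum_\alpha y^\alpha V_{\alpha_1}V_{\alpha_2}\cdots$.

Let $\mathbf S_{s,s'}\in\exp\fg$ be the tensor of iterated Stratonovich integrals of $(Y^0,Y)$ over $[s,s']$. It satisfies Chen's relation $\mathbf S_{s,s''}=\mathbf S_{s,s'}\mathbf S_{s',s''}$. We use three standard facts.

\smallskip
(F1) {\it Modulus of continuity} \cite{fv}. Almost surely, for all $0\leq s<s'\leq t$ and $\sigma=s'-s$,
$$
|(\log\mathbf S_{s,s'})^\ell|\leq C\big(\sigma^{1/2}\log(2+1/\sigma)\big)^{\|\ell\|}.
$$

(F2) {\it Taylor expansion} \cite{fv,ku}. Almost surely, all spatial derivatives of $\varphi_{s,s'}$ are locally bounded, uniformly in $s\leq s'\leq t$. For every ball $K_0$ and integer $j_0$ there are a ball $K_1$, an integer $j_1$ and a constant $C$ such that, for all smooth $f$,
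$$
\|f\circ\varphi_{s,s'}-V(\mathbf S_{s,s'})f\|_{C^{j_0}(K_0)}\leq C(s'-s)^{N/3}\|f\|_{C^{j_1}(K_1)}.
$$

(F3) {\it Hypoellipticity} \cite{h,nu}. For $\sigma>0$, $\log\mathbf S_{0,\sigma}$ has a Schwartz density on the hyperplane $\{z^0=\sigma\}$ of $\fg$. This is H\"ormander's theorem: the letters $1,\dots,m$ and their iterated brackets with $0,\dots,m$ span $\{z^0=0\}$. We write $\sm(z)$ for this density at $z$, with $\sigma=z^0$. By Brownian scaling,
\begin{equation}\label{scal}
\sm\big((\rho^{\|\ell\|}z^\ell)_\ell\big)=\rho^{2-\sum_\ell\|\ell\|}\,\sm(z).
\end{equation}

Let $\fz:=\mR^{n_0}\times\fg^k$. We identify it with the group $\mR^{n_0}\times(\exp\fg)^k$ and write its product as $z\cdot z'$. Its coordinates $z_i$ carry the indices $i\leq n_0$ and $i=(j,\ell)$, $\|\ell\|\leq N$. Let $L_i$ be the left invariant vector field which equals $\partial_i$ at $0$.

Fix a compact set $K\subset\cP$. A {\it cell} is a cube $Q=(\bar\theta,\bar\tau)+[0,\eta]^{n_0+k}$ which meets $K$ and has its corner in the lattice of mesh $\eta/2$. For small $\eta$, its {\it windows} $[\bar\tau_j,\bar\tau_j+2\eta]$ are disjoint and lie in $(0,t)$. For $p\in Q$, put
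$$
\xi(p):=(\theta-\bar\theta,\log\mathbf S_{\bar\tau_1,\tau_1},\dots,\log\mathbf S_{\bar\tau_k,\tau_k})\in\fz,\qquad\mathbf T_j:=\mathbf S_{\bar\tau_j,\bar\tau_j+2\eta}.
$$

\begin{lemma}\label{taylor}
For each cell there is a random polynomial $P_Q:\fz\to\mR^n$, which depends only on $\mathbf T_1,\dots,\mathbf T_k$ and on the increments of $Y$ outside the windows. Its degree is bounded in terms of $N$ and $k$. Almost surely, uniformly in small $\eta$, in $Q$ and in $p\in Q$, its coefficients are bounded and
$$
|P_Q(\xi(p))-\Phi(p)|\leq C\eta^{N/6},\qquad|L_iP_Q(\xi(p))-v_i(p)|\leq C\eta^{N/6}.
$$
The second estimate holds for $i\leq n_0$ and for $i=(j,\ell)$ with $\|\ell\|\leq N/2$.
\end{lemma}

The next lemma is a form of Yomdin's estimate \cite{y}. Both are proved in the appendix.

\begin{lemma}\label{cover}
Let $R:\mR^M\to\mR^n$ be a polynomial and $\Lambda\geq1$. Let $Z$ be the set of $z\in[-1,1]^M$ at which every minor of $\nabla R$, of any order, has modulus at most $\Lambda$. Then $R(Z)$ can be covered by $C\Lambda$ unit balls, where $C$ depends only on $M$, $n$ and $\deg R$.
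\end{lemma}

From now on $\sL:=\log^2(1/r)$.

\subsection{The upper bound}

\begin{proposition}\label{upper}
For every scheme, almost surely, for every $d$, the set $\Phi(\{p:D(p)\leq d\})$ is contained in a Borel set of packing dimension at most $d$, which depends measurably on $Y$.
\end{proposition}

\begin{proof}
Fix a rational $d'$, a rational $a\in(0,\infty)^k$ and a compact $K$. Put $F:=\{p\in K:G_p(a)\leq d'\}$. This set is compact, because independence is an open condition. It suffices to show that $\Phi(F)$ has upper box dimension at most $d'$. Indeed, we can then take the union over $a$ and an exhausting sequence of sets $K$, and the intersection over $d'>d$.

Take $0<\e\leq\min_ja_j$, $\eta=r^\e$ and $N\geq6/\e$. Divide every cell into boxes whose side in the direction $\tau_j$ is at most $r^{2a_j}$. Altogether we need at most $C\eta^{-n_0}r^{-2|a|}$ boxes. Consider one which meets $F$, lies in $Q$ and has lowest corner $p^0$.

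Put $\rho_i=\eta$ for $i\leq n_0$ and $\rho_{j,\ell}=(r^{a_j}\sL)^{\|\ell\|}$. The map $\delta z:=(\rho_iz_i)_i$ is an automorphism of $\fz$. By Chen's relation and (F1), for small $r$, each $p$ in the box satisfies $\xi(p)=\xi(p^0)\cdot\delta z(p)$ with $z(p)$ in the unit cube. Define
$$
R(z):=r^{-1}P_Q(\xi(p^0)\cdot\delta z).
$$
Then $L_iR(z)=r^{-1}\rho_i(L_iP_Q)(\xi(p^0)\cdot\delta z)$. Since $\eta^{N/6}\leq r$, Lemma \ref{taylor} gives
$$
R(z(p))=r^{-1}\Phi(p)+O(1),\qquad L_iR(z(p))=r^{-1}\rho_iv_i(p)+O(1).
$$
For $\|\ell\|>N/2$ the second relation holds as well, simply because $\rho_{j,\ell}\leq r$.

On the unit cube, the $\partial_i$ are bounded combinations of the $L_i$. By multilinearity, each minor of $\nabla R(z(p))$ is therefore a bounded combination of $1$ and of minors of the matrix $(r^{-1}\rho_iv_i(p))_i$. Such a minor vanishes unless its columns are independent. For $p\in F$, formula (\ref{Gmax}) thus bounds all minors of $\nabla R(z(p))$ by
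$$
\Lambda:=C\sL^Cr^{2|a|-d'}\geq1.
$$
By Lemma \ref{cover}, the image under $\Phi$ of the part of $F$ in the box is covered by $C\Lambda$ balls of radius $r$. So $C\sL^Cr^{-d'-\e n_0}$ such balls cover $\Phi(F)$. Letting $\e\downarrow0$ finishes the proof.
\end{proof}

\subsection{The lower bound and densities}

Let $\cM$ be a nonempty finite family of index sets of size at most $n$, closed under taking subsets. Let $N_0\geq1$ bound the weights $\|\ell\|$ occurring in it, and take $N\geq2N_0$. Define $G_\cM$ by (\ref{Gmax}), with the maximum taken over $\cM$. It also satisfies (\ref{trunc}).

We call a polynomial $P:\fz\to\mR^n$ {\it $b$-admissible} if its degree and coefficients are bounded by $b$ and, for each nonempty $I\in\cM$, the matrix $(\partial_iP(0))_{i\in I}$ has least singular value at least $1/b$. For $\psi\in C_c^\infty(\mR^n)$, write $\psi_r=r^{-n}\psi(\cdot/r)$. The following lemma is proved in the appendix.

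\begin{lemma}\label{two}
Let $0<\e\leq1/4$ and $\eta=r^\e$. Let $\chi_Q$ be smooth and supported in a cell $Q$, with $0\leq\chi_Q\leq1$ and $|\nabla\chi_Q|\leq b/\eta$. For a deterministic $b$-admissible $P$, let $\mu_{Q,P}$ be the image of $\chi_Q(p)\dif p$ under $P\circ\xi$. Then, for small $r$ and uniformly in $Q,\chi_Q,P$,
$$
\mE\|\mu_{Q,P}*\psi_r\|_2^2\leq C\sL^kr^e
$$
in each of the following cases:

(a) $e=\min G_\cM-n$;

(b) $G_\cM$ is supercritical, $\int\psi=0$, and $e\in(0,1/2]$ is a suitable number which does not depend on $\e,N,b$.
\end{lemma}

\begin{proposition}\label{lower}
For every scheme, almost surely, the following hold.

(i) For every $d$ and every Borel set $A$ of Hausdorff dimension less than $d$, the set $\{p:D(p)\geq d,\ \Phi(p)\in A\}$ is Lebesgue null.

(ii) For every Lebesgue null Borel set $A\subset\mR^n$, the set $\{p:G_p\text{ supercritical},\ \Phi(p)\in A\}$ is Lebesgue null.
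\end{proposition}

\begin{proof}
{\bf Step 1.} We localize. Let $\cP_\cM$ be the random open set on which every member of $\cM$ is independent. By Lemma \ref{lp}, each $p$ belongs to some $\cP_\cM$ with $G_\cM=G_p$. There are countably many families $\cM$.

Fix $\cM$, a closed rational ball $K\subset\cP$, and a smooth $0\leq\chi\leq1$ supported in the interior of $K$ and positive on the concentric ball of half the radius. Let $\mu$ be the image of $\chi\,\dif p$ under $\Phi$. It suffices to work on the event $\{K\subset\cP_\cM\}$. There we must show that $\mu$ charges no set of dimension less than $\min G_\cM$, and that $\mu$ has a density if $G_\cM$ is supercritical.

{\bf Step 2.} We prove that on this event, in either case of Lemma \ref{two},
\begin{equation}\label{L2}
\|\mu*\psi_r\|_2^2\leq r^{e-o(1)}\quad\text{as }r\to0\text{ through powers of }2.
\end{equation}
Take $\e\leq1/4$, $\eta=r^\e$ and $N\geq\max\{2N_0,6(n+2)/\e\}$. Write $\chi=\sum_Q\chi_Q$ by a smooth partition of unity at scale $\eta$, and keep only the cells with $\chi_Q\neq0$. By Lemma \ref{taylor},
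\begin{equation}\label{err}
\Big\|\Big(\mu-\sum_Q\mu_{Q,P_Q}\Big)*\psi_r\Big\|_2\leq C\eta^{N/6}r^{-1-n/2}\leq Cr.
\end{equation}

For a large integer $b$, let $\Omega_Q$ be the event that $P_Q$ is $b$-admissible and
\begin{equation}\label{box}
|(\log\mathbf T_j)^\ell|\leq(\eta^{1/2}\sL)^{\|\ell\|}\quad\text{for all }j,\ell.
\end{equation}
Apply (F1), and apply Lemma \ref{taylor} at the corners, where $\xi=0$. On $\{K\subset\cP_\cM\}$ they give a random $b$ for which all the $\Omega_Q$ occur when $r$ is small. Hence we may fix $b$.

The polynomial $P_Q$ is correlated with $\xi$ only through the $\mathbf T_j$. Condition on all increments except those in the second halves of the windows; this determines $\xi$ on $Q$. Left translations preserve the Lebesgue measures of the hyperplanes $\{z^0=\mathrm{const}\}$. By Chen's relation, (F3) and (\ref{scal}), the conditional density of $(\log\mathbf T_j)_j$ is therefore at most $C\sL^C$ times the density of the uniform law on the box (\ref{box}), taken within the hyperplanes $z^0=2\eta$.

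At the cost of this factor, we may replace the $\mathbf T_j$ by variables independent of everything else. The resulting polynomial is independent of $\xi$, so
$$
\mE\big[\|\mu_{Q,P_Q}*\psi_r\|_2^2;\Omega_Q\big]\leq C\sL^C\sup_{P\ b\text{-admissible}}\mE\|\mu_{Q,P}*\psi_r\|_2^2\leq C\sL^Cr^e.
$$
There are at most $C\eta^{-n_0-k}$ cells. The inequalities of Minkowski and Markov and the Borel--Cantelli lemma give
$$
\Big(\sum_Q1_{\Omega_Q}\|\mu_{Q,P_Q}*\psi_r\|_2\Big)^2\leq r^{e-\e(2n_0+2k+1)}
$$
for all small dyadic $r$. Since $e\leq1/2$ and $\e$ is arbitrary, this and (\ref{err}) prove (\ref{L2}).

{\bf Step 3.} We conclude. Write $\check\psi(x)=\psi(-x)$ and choose $\psi\geq0$ with $\psi*\check\psi\geq1$ on the unit ball. Case (a) gives
$$
(\mu\otimes\mu)\{|x-y|\leq r\}\leq r^{\min G_\cM-o(1)}.
$$
So $\mu$ has finite $s$-energy for $0<s<\min G_\cM$, and it charges no set of smaller Hausdorff dimension.

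In the supercritical case, take $\phi\in C_c^\infty$ with integral one and put $\psi=\phi-\phi_2$. Case (b) shows that $\|\mu*\phi_r-\mu*\phi_{2r}\|_2$ is summable over dyadic $r\leq1$. Hence $\mu$ has a density in $L^2$.
\end{proof}

\section{The proof of Theorem \ref{main}}\label{sec4}

In this section we pass to a reference measure and compare the signal with schemes. Steps 2 and 3 are needed only when $\sigma_0\neq0$.

{\bf Step 1.} We change the measure. By $(\mathbf H^1)$, $(\mathbf H^2)$ and Girsanov's theorem, as in \cite[Section 2.2]{q}, there is $\tilde\mP\sim\mP$ on $\sF_t$ under which $Y$ is a Brownian motion and $N_\lambda$ is Poisson. Under $\tilde\mP$ the variables $X_0,N_1,B,Y,N_\lambda$ are independent, and the first three keep their laws. The density is a strictly positive function of these five variables. By the Kallianpur--Striebel formula, for an event $A$ determined by $X_0,N_1,B,Y$,
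\begin{equation}\label{equiv}
\pi_t^A\ \text{ is almost surely equivalent to }\ \tilde\pi^A:=\tilde\mP(X_t\in\cdot\,,A\mid Y).
\end{equation}

Given $k$, the jump times are uniform on the simplex. By $(\mathbf H^3)$, we can split the probability space into countably many pieces with the following property. On each piece $k$ is fixed, $(X_0,u_1,\dots,u_k)$ is given by a chart with coordinate $\theta$, and $(\theta,\tau)$ has a density. We work on one piece and prove:
\begin{itemize}
\item[(A)] $\tilde\pi^{\{D\leq d\}}$ is carried by a set of packing dimension at most $d$;
\item[(B)] $\tilde\pi^{\{D\geq d\}}$ charges no set of Hausdorff dimension less than $d$, and $\tilde\pi^{\{G\text{ supercritical}\}}$ is absolutely continuous.
\end{itemize}
For $\sigma_0=0$ these are Propositions \ref{upper} and \ref{lower}.

In general, $(\mathbf H^4)$ and the Frobenius theorem show that $\cI$ is tangent to a foliation. In a foliation chart, the transversal components of the $U_l$ vanish. Those of the $V_\ell$ depend only on the transversal coordinates, since $\cI$ is an ideal. Thus the flow $\Theta$ of (\ref{strat}) and the flow $\varphi$ obtained by omitting $B$ both preserve the foliation. In particular,
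\begin{equation}\label{inv}
J_j(\nabla g_{u_j})\cI(X_{\tau_j-})=J_{j-1}\cI(X_{\tau_{j-1}})\subset E_0.
\end{equation}

{\bf Step 2.} We prove (A) by replacing $B$ with finitely many translations along the leaves. Fix a countable atlas of cubical foliation charts, each relatively compact in a larger chart. For each chart and each leaf vector $c$, multiply the constant field $c$ by a fixed cutoff equal to one on the cube, and take the time one map. This map is smooth in $(c,x)$ on the whole space. Between points of the cube it is the translation by $c$.

By the decomposition of stochastic flows \cite{bm,ku}, $\Theta_{\tau_j,s}=\varphi_{\tau_j,s}\circ\kappa_s$, where
$$
\dif\kappa_s=\sum_l\big((\nabla\varphi_{\tau_j,s})^{-1}U_l\circ\varphi_{\tau_j,s}\big)(\kappa_s)\circ\dif B^l_s,\qquad\kappa_{\tau_j}=\mathrm{id}.
$$
These fields are tangent to the leaves. So $\kappa_s$ does not change transversal coordinates while it stays in a chart.

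Put $y=X_{\tau_j}$ and $\kappa=\kappa_{\tau_{j+1}}$. Divide the path $\kappa_s(y)$, $\tau_j\leq s\leq\tau_{j+1}$, into finitely many arcs, each inside one chart. Let $\Gamma_j$ be the composition of the translations which join the ends of these arcs. Then $\Gamma_j(y)=\kappa(y)$. By induction on the arcs, $\Gamma_j(y')$ and $\kappa(y')$ have the same transversal coordinates for $y'$ near $y$. It follows that
\begin{equation}\label{hol}
\nabla\Gamma_j(y)=\nabla\kappa(y)(1+A_j),\qquad\operatorname{range}A_j\subset\cI(y).
\end{equation}
Translations along leaves preserve the transversal components of $V_\ell$, so also
\begin{equation}\label{hol2}
\nabla\Gamma_j(y)^{-1}V_\ell(\Gamma_j(y))-V_\ell(y)\in\cI(y).
\end{equation}

Consider the scheme with initial point $\Gamma_0(X_0)$ and jump maps $\Gamma_j\circ g_{u_j}$. Its parameters are $\theta$ and the translation vectors. Only countably many schemes arise, since they are determined by the lists of charts. At the parameter $p'$ just constructed, the scheme has the value $X_t$ and the same states $X_{\tau_j-}$ before the jumps.

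Let $J_j'$ be its derivative with respect to the state just before $\Gamma_j$. By (\ref{hol}) and backward induction on $j$, the range of $J_j'-J_j$ lies in $E_0$. Hence all parameter derivatives of the scheme lie in $E_0$. By (\ref{hol2}), its vectors $v_{j,\ell}(p')$ agree with (\ref{vec}) modulo $E_0$. Therefore $D(p')\leq D$.

On $\{D\leq d\}$, the point $X_t$ thus belongs to the union of the sets given by Proposition \ref{upper} for these countably many schemes. This union depends only on $Y$, which proves (A).

{\bf Step 3.} We prove (B) by revealing all but finitely many parameters of $B$. Let $e_1,e_2,\dots$ be smooth compactly supported functions, total in $L^2([0,t];\mR^{m_0})$. The derivative of $X_t$ under a shift of $B$ by $\int_0^\cdot e_i$ is
\begin{equation}\label{mal}
\sum_l\int_0^tJ(s)U_l(X_s)e_i^l(s)\dif s,
\end{equation}
where $J(s)$ is the Jacobian of $X_t$ with respect to $X_s$.

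We use the basic step in the probabilistic proof of H\"ormander's theorem (see \cite{bm} and \cite[Section 2.3]{nu}). Almost surely, the vectors $\nabla\Theta_{s_0,s}(x)^{-1}U_l(\Theta_{s_0,s}(x))$, with $s$ in any right neighborhood of $s_0$, span a space containing $\cI(x)$. Applied after each $\tau_j$, it shows that the span of the vectors (\ref{mal}) contains every $J_j\cI(X_{\tau_j})$. Let $\Omega_M$ be the event that the first $M$ vectors suffice. These events increase to an event of probability one.

Now replace $B$ by $B'+\sum_{i\leq M}\gamma_i\int_0^\cdot e_i$. Here $B'$ is a Brownian motion and $\gamma$ is uniform on $(0,1)^M$, independent of each other and of the remaining variables. By the Cameron--Martin theorem, this changes the law of $B$ to an equivalent one.

Append $\gamma$ and the time $s$ to the state. After a cutoff in $\gamma$, we obtain a scheme driven by $(Y,B')$, with parameters $(\theta,\gamma)$ and drift
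$$
V_0+\partial_s+\sum_{i,l}\gamma_ie_i^l(s)U_l.
$$
For a bracket $\ell$ in the letters $0,\dots,m$, the $\mR^n$-component of the new field equals $V_\ell$ modulo $\cI$. Its other components are constant and cancel in (\ref{vec}). By (\ref{inv}), the new vectors $v_{j,\ell}$ agree with the old ones modulo $E_0$. On $\Omega_M$, the span of the parameter derivatives contains $E_0$.

So on $\Omega_M$ the function $G_p$ of this scheme is at least $G$. Since $G_p(0)\leq n$, it is supercritical whenever $G$ is. Apply Proposition \ref{lower}, integrate over $B'$ with $Y$ fixed, and let $M\to\infty$. This proves (B).

{\bf Step 4.} We conclude. Properties (A) and (B) pass to countable sums and, by (\ref{equiv}), to $\pi_t$. This gives (ii).

For a nonzero finite measure $\mu$, the essential infimum of the lower local dimension is the infimum of $\dim_HA$ over Borel sets of positive measure. The essential supremum of the upper local dimension is the infimum of $\dim_PA$ over Borel sets of full measure \cite[Chapter 10]{f}. So $\mu=\pi_t^{\{D=d\}}$ is zero or has exact dimension $d$.

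Since $\mu\leq\pi_t$, the differentiation theorem for measures shows that $\mu(B(x,r))/\pi_t(B(x,r))$ has a positive limit for $\mu$-almost every $x$. Thus $\pi_t$ has local dimension $d$ at $\mu$-almost every point. Taking expectations and summing over $d$ gives (\ref{loc}). \qed

\section{Examples}\label{sec5}

In this section $\sigma_0=0$, $X_0$ is deterministic and $\nu_1$ is a point mass. So $E_0=0$ and there is one jump map $g$. The intensity $\lambda$ is arbitrary subject to $(\mathbf H^2)$. By (\ref{equiv}), every value of $k$ has positive posterior probability.

\begin{example}[The sensor changes the dimension]\label{ex1}
Let $n=2$, $m=1$, $X_0=0$, $b_1=0$, $\sigma_1=(1,0)$, $g(x_1,x_2)=(x_2,x_1)$ and $h(x)=c\sin x_1$. With $x=X_{\tau_j-}$,
$$
v_{j,1}=J_j(-1,1),\qquad v_{j,0}=cJ_j(\sin x_2,-\sin x_1).
$$
If $c=0$, all the vectors are multiples of $(-1,1)$, and $D=1$ for $k\geq1$.

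If $c\neq0$, the two vectors are almost surely independent, since $J_j$ is invertible and $\sin x_1\neq\sin x_2$. For $k=1$ we get $G(a)=2a+(1-a)_++(1-2a)_+$, so $D=3/2$. For $k\geq2$,
$$
G(a)\geq2+2|a|-3\min_ja_j\geq2+|a|/2,
$$
so $G$ is supercritical. Thus $\pi_t$ has three nonzero parts: an atom, a measure of exact dimension $3/2$ and an absolutely continuous measure.
\end{example}

\begin{example}[General position and resonance]\label{ex2}
Let $h=0$ and $g(x)=(\beta_ix_i)_{i\leq n}$, with $1<\beta_1<\dots<\beta_n$. Take the constant fields $V_l=(\beta_i^{\gamma_l})_i$, $0\leq l\leq m$. All brackets vanish, and
$$
v_{j,l}=\big((\beta_i-1)\beta_i^{k-j+\gamma_l}\big)_i.
$$
Any $n$ or fewer such vectors with distinct exponents are independent, by the generalized Vandermonde determinant. If $(y_{j,l})$ is an average of indicators of independent sets, then (\ref{Gmax}) gives
\begin{equation}\label{dual}
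G(a)\geq2|a|+\sum_{j,l}y_{j,l}(1-a_j\|l\|).
\end{equation}

(i) Suppose that the $\gamma_l$ are distinct points of $[0,1)$. Put $\alpha=3/2$ if $m=1$, and $\alpha=2$ if $m\geq2$. Then
$$
D=\min\{n,\alpha k\},
$$
and $G$ is supercritical when $\alpha k>n$.

For the upper bound use $a=0$, $a_j\equiv1/2$ or $a_j\equiv1$. For the lower bound, every $y$ with entries in $[0,1]$ and sum at most $n$ is allowed in (\ref{dual}). With $s=\min\{1,n/(\alpha k)\}$, take $(y_{j,1},y_{j,0})=(s,s/2)$ if $m=1$, and $y_{j,1}=y_{j,2}=s$ if $m\geq2$. All other entries are zero. This gives $G(a)\geq s\alpha k+2(1-s)|a|$.

(ii) Suppose that $m=1$, $\gamma_0=1$, $\gamma_1=0$ and $1\leq k<n$. The only linear relations are now $v_{j,0}=v_{j-1,1}$, and
$$
D=k+1-2^{-k}.
$$
This value is attained at $a_j=2^{-j}$. The matching lower bound is (\ref{dual}) with $y_{j,1}=2^{j-k}$ and $y_{j,0}=1-2^{j-k-1}$. This choice is allowed because $y_{j,0}+y_{j-1,1}=1$. Here the optimal covering resolves different jump times at different scales.
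\end{example}

\begin{example}[Brackets of every weight matter]\label{ex3}
Let $q\geq2$ be an integer, $m=1$ and $h=0$. Write the state as $(c,y,x_0,\dots,x_{q-2})$ and start with $c=\pi/2$. Choose $b_1,\sigma_1$ so that
$$
V_0=(\sin c)\,\partial_{x_0},\qquad V_1=(\sin c)\Big(\partial_y+\sum_{i=1}^{q-2}\arctan(x_{i-1})\,\partial_{x_i}\Big).
$$
Let $g$ keep $y$ and $x_{q-2}$ and set the other coordinates to zero. The state is frozen after the first jump. So $v_{j,\ell}=0$ for $j\geq2$, and $v_{1,\ell}$ is the $(y,x_{q-2})$-component of $V_\ell(X_{\tau_1-})$.

By induction, a field $V_\ell$ of weight at least two involves only the $\partial_{x_i}$ with $i\leq\|\ell\|-2$. The bracket of $V_0$ with $q-2$ copies of $V_1$ has weight $q$. Its $\partial_{x_{q-2}}$-coefficient is $\pm\prod_{i<q-2}(1+x_i^2)^{-1}\neq0$. Hence $G(a)=2|a|+(1-a_1)_++(1-qa_1)_+$ for $k\geq1$. The filter is an atom plus a measure of exact dimension $1+1/q$.
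\end{example}

\section{Conclusion}\label{sec6}

Under $(\mathbf H^1)$--$(\mathbf H^4)$, the filter at a fixed time is a countable sum of measures with exact rational dimensions, and formula (\ref{G}) computes them. The jump channel $\lambda$ changes the weights of these parts but not their dimensions. The Brownian sensor $h$ can change the dimensions, through $V_0$.

The theorem gives the dimension in all cases under these hypotheses. It does not decide absolute continuity when $D=n$ and $G$ is not supercritical. Both behaviors occur there. In Example \ref{ex2}(i) with $n=m=2$ and $k=1$, the measure is carried by a planar Brownian path with drift and is singular. With $n=k=1$, $V_0=1$, $V_1=0$ and $g(x)=2x$, the state is a nonconstant affine function of $\tau_1$ and has a conditional density. We do not treat infinite activity or ideals of varying rank.

\section{Appendix}

Here we prove Lemmas \ref{taylor}, \ref{cover} and \ref{two}.

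\medskip
{\bf The proof of Lemma \ref{taylor}.}
For a map $g$, write $g^*f=f\circ g$. Put $\varphi_0=\varphi_{0,\bar\tau_1}$ and $\varphi_j=\varphi_{\bar\tau_j+2\eta,\bar\tau_{j+1}}$, where $\bar\tau_{k+1}=t$. Then
\begin{equation}\label{prod}
\Phi(p)=\big(\varphi_0^*A_1\varphi_1^*\cdots A_k\varphi_k^*\,\Pi\big)(x(\theta)),\qquad A_j:=\varphi_{\bar\tau_j,\tau_j}^*\,g_j^*\,\varphi_{\tau_j,\bar\tau_j+2\eta}^*.
\end{equation}
By the chain rule, $v_{j,\ell}(p)$ is the same expression with $g_j^*$ replaced by $V_\ell g_j^*-g_j^*V_\ell$.

For $y_j\in\exp\fg$, replace each $A_j$ in (\ref{prod}) by
$$
V(y_j)\,g_j^*\,V(y_j^{-1}\mathbf T_j),
$$
and take the Taylor polynomial of degree $N$ in $\theta-\bar\theta$. This defines $P_Q$ as a polynomial in $\theta-\bar\theta$ and the $\log y_j$. It has the stated dependence on $Y$ and bounded degree. Its coefficients are bounded by (F1) and (F2).

At $\xi(p)$ we have $y_j=\mathbf S_{\bar\tau_j,\tau_j}$ and $y_j^{-1}\mathbf T_j=\mathbf S_{\tau_j,\bar\tau_j+2\eta}$. Replace the $2k$ short flows in (\ref{prod}) by their expansions, one at a time. By (F2), each replacement costs $O(\eta^{N/3})$, also after one differentiation in $\theta$. The Taylor expansion in $\theta$ costs $O(\eta^N)$. This proves the estimates for $\Phi$ and for $i\leq n_0$.

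The field $L_{j,\ell}$ differentiates along $y_j\exp(s\ell)$. It therefore replaces the $j$-th factor by
$$
V(y_j\ell)\,g_j^*\,V(y_j^{-1}\mathbf T_j)-V(y_j)\,g_j^*\,V(\ell\,y_j^{-1}\mathbf T_j).
$$
The difference $V(y_j\ell)-V(y_j)V_\ell$ involves only coefficients of $y_j$ of weight greater than $N-\|\ell\|\geq N/2$. These are $O(\eta^{N/6})$ by (F1). The same holds for $V(\ell\,y_j^{-1}\mathbf T_j)-V_\ell V(y_j^{-1}\mathbf T_j)$. Up to these errors, the factor is
$$
V(y_j)(V_\ell g_j^*-g_j^*V_\ell)V(y_j^{-1}\mathbf T_j).
$$
Applying (F2) again gives the estimate for $v_{j,\ell}$. \qed

\medskip
{\bf The proof of Lemma \ref{cover}.}
Put $\tilde R(z,y)=R(z)+y$ on $Z\times[-1,1]^n$. Up to sign, each $n\times n$ minor of $\nabla\tilde R$ is $1$ or a minor of $\nabla R$. So the Jacobian of $\tilde R$ along any $n$-plane is at most $C\Lambda$.

Let $\Sigma$ consist of the lexicographically least points of the fibers of $\tilde R$. By the Tarski--Seidenberg theorem, $\Sigma$ is semialgebraic, with complexity bounded in terms of $M,n,\deg R$. Since $\tilde R$ is injective on it, $\dim\Sigma\leq n$. Almost every plane of codimension $n$ then meets $\Sigma$ in a bounded number of points, and Crofton's formula gives $\mathcal H^n(\Sigma)\leq C$.

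By the area formula, $R(Z)+[-1,1]^n=\tilde R(\Sigma)$ has volume at most $C\Lambda$. Hence a maximal $1$-separated subset of $R(Z)$ has at most $C\Lambda$ points. \qed

\medskip
{\bf The proof of Lemma \ref{two}.}

{\bf Step 1.} We reduce to an integral over $\fz$. With $\Psi=\psi*\check\psi$, the expectation equals
$$
\iint\chi_Q(p)\chi_Q(p')\,\mE\,\Psi_r\big(P(\xi(p'))-P(\xi(p))\big)\,\dif p\,\dif p'.
$$
Split the integral according to the set $\{j:\tau_j'>\tau_j\}$. Fix $p^0=(\theta,\tau\wedge\tau')$ and condition on $\xi^0=\xi(p^0)$. The remaining variables are $\theta'-\theta$, the lengths $|\tau_j'-\tau_j|$, and the iterated integrals between $\tau_j$ and $\tau_j'$. These iterated integrals are independent of each other and of $\xi^0$.

Collect the remaining variables into $z\in\fz$, with blocks $z_{(1)},\dots,z_{(k)}\in\fg$. Write $z=z^++z^-$, where $z^+$ contains $\theta'-\theta$ and the blocks with $\tau_j'>\tau_j$. By (F3), it suffices to estimate
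\begin{equation}\label{int}
\int\Psi_r(H(z))\,\vartheta(z)\prod_j\sm(z_{(j)})\,\dif z,\qquad H(z):=P(\xi^0\cdot z^+)-P(\xi^0\cdot z^-).
\end{equation}
The integral is over $\{z^0_{(j)}>0\text{ for all }j\}$, and $\vartheta=\chi_Q(p)\chi_Q(p')$. The weight $\vartheta$ lies in $[0,1]$, has gradient $O(1/\eta)$, and vanishes unless $|\theta'-\theta|\leq C\eta$ and all $z_{(j)}^0\leq\eta$.

Choose $c_0>0$, depending only on $b$ and $\fz$, with the following property. For $|\xi^0|\leq c_0$, $z$ in the cube $\{|z_i|\leq c_0\text{ for all }i\}$, and $I\in\cM$, the matrix $(\partial_iH(z))_{i\in I}$ is within $1/(2b)$ in operator norm of $(\pm\partial_iP(0))_{i\in I}$. On this cube, with the other coordinates fixed,
\begin{equation}\label{bilip}
z_I\mapsto H(z)\quad\text{expands distances by a factor of at least }1/(2b).
\end{equation}

The probability that $|\xi^0|>c_0$ is smaller than any power of $r$. So is the mass of $\vartheta\prod_j\sm$ outside the cube of half the size. Since $|\Psi_r|\leq Cr^{-n}$, we may assume $|\xi^0|\leq c_0$ and include in $\vartheta$ a fixed smooth cutoff supported inside the cube.

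{\bf Step 2.} We prove (a). Choose a smooth $\zeta\geq0$ supported in $[1/4,4]$ with $\sum_{\rho\in2^{\mathbb Z}}\zeta(\sigma/\rho^2)=1$ for $\sigma>0$. Insert this partition in each variable $z^0_{(j)}$, and write $\rho_j=r^{a_j}$. For small $r$, only $a_j>0$ occurs. Put $\sm_a(z)=\prod_j\zeta(z_{(j)}^0/\rho_j^2)\sm(z_{(j)})$. By (F3) and (\ref{scal}),
\begin{equation}\label{dens}
\sm_a(z)+\sum_ir^{w_i(a)}|\partial_i\sm_a(z)|\leq Cr^{2|a|}\prod_{i=(j,\ell)}r^{-w_i(a)}\big(1+|z_i|r^{-w_i(a)}\big)^{-2}.
\end{equation}

Take $I\in\cM$ and integrate first in $z_I$. By (\ref{bilip}), $\Psi_r\circ H$ vanishes outside a set of $z_I$ of volume $Cr^{|I|}$. Each factor in (\ref{dens}) with $i\notin I$ has a bounded integral. So the $a$-th piece of (\ref{int}) has modulus at most
$$
Cr^{2|a|-n}\prod_{i\in I}r^{1-w_i(a)}.
$$
For the best $I$, this is $Cr^{G_\cM(a)-n}$. For each $j$, at most $\sL$ dyadic values have $a_j\leq1$. By (\ref{trunc}), the values $a_j>1$ contribute a geometric series. Summing over $a$ proves (a).

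{\bf Step 3.} We prove (b). Put $\beta=1/(4(n+1)N_0)$. By supercriticality and compactness, there is $c>0$ such that $G_\cM\geq n+c$ on $\{a\in[0,1]^k:\max_ja_j\geq\beta\}$. By Step 2 and (\ref{trunc}), the pieces with some $a_j\geq\beta$ contribute at most $C\sL^kr^c$.

For the other pieces, take $I\in\cM$ with $|I|=n$, which exists because $G_\cM(0)=n$. By (\ref{bilip}), $z_I\mapsto H(z)$ is a diffeomorphism of the open cube onto its image. Both it and its inverse have bounded first and second derivatives. Hence the image of $\vartheta\,\sm_a\dif z$ under $H$ has a Lipschitz density. By (\ref{dens}), its Lipschitz constant is at most
$$
C\eta^{-1}r^{-(n+1)N_0\beta}\leq Cr^{-1/2}.
$$
Since $\int\Psi=0$, each of these pieces has modulus at most $Cr\cdot r^{-1/2}$. There are at most $\sL^k$ of them. Thus (b) holds with $e=\min\{c,1/2\}$. \qed

\end{document}
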